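# ONE HESSIAN IN PLACE OF A CONSTRAINT QUALIFICATION FOR CONE-CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study, with no constraint qualification, the problem

Maximize $f(x)$ such that $g(x)\in B$,

where $f$ is differentiable and concave on $R^n$, the map $g:R^n\to R^m$ is $B$-concave, and $B$ is a closed convex cone that has interior and contains no line. The linearization at a feasible point and the Hessian of $g$ at one randomly chosen point define a quadratic program. This program almost surely decides optimality for all real-analytic $g$ if and only if every face of $B$ is exposed. For even $p\ge4$, it does so for all polynomial $g$ of degree at most $p$ if and only if $B$ satisfies an explicit condition with exponent $2/p$. The exponential cone satisfies this condition for every $p$. Under either condition we obtain a finite multiplier rule and, for polynomial data, an exact dual and a theorem of the alternative. For concave polynomial matrix inequalities, we extend Ramana's certificates and Sturm's error bound.

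*Subject classification (Amer. Math. Soc.):* 90C25, 90C46, 90C22, 52A20.

## 1. Introduction

The subject of this paper is the convex program

$$\text{(P)}\qquad \text{Maximize } f(x) \text{ such that } g(x)\in B .$$

Here $B\subset R^m$ is a closed convex cone with nonempty interior and containing no line, $f:R^n\to R$ is concave and differentiable, and $g:R^n\to R^m$ is $B$-concave and of class $C^2$.

Optimality can be characterized without a constraint qualification. This was done for the orthant by Ben-Tal, Ben-Israel and Zlobec (1976), through the exposed faces of $B$ by Massam (1979), and for arbitrary cones by Borwein and Wolkowicz (1981a). These conditions involve a minimal face and cones of constancy, which are not part of the data. They must first be found by solving a sequence of auxiliary problems (Abrams and Kerzner (1978), Wolkowicz (1978), Borwein and Wolkowicz (1981b)).

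For affine $g$ this drawback has been removed. Ramana (1997) wrote an exact dual of a semidefinite program directly from its data. Pataki (2013), Liu and Pataki (2018) and Hu (2026) treated other cones. We seek an equally explicit condition for nonlinear $g$.

No fixed number of derivatives at the feasible point $\bar x$ can provide one, as the constraints $-x^{2j}\ge0$ show. We therefore take the second derivative at another point $z$, and consider the system in $d$

$$(S_z)\qquad \nabla f(\bar x)d>0,\qquad g(\bar x)+\nabla g(\bar x)d+\tfrac12\nabla^2g(z)(d,d)\in B .$$

Say that *one Hessian suffices* for $g$ if almost every $z\in R^n$ has the following property: for every $f$ and every feasible $\bar x$, the point $\bar x$ is optimal exactly when $(S_z)$ is inconsistent. Our main result, Theorem 4.3, determines the cones for which this happens.

* One Hessian suffices for all real-analytic $B$-concave maps if and only if every face of $B$ is exposed.
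* For even $p\ge4$, one Hessian suffices for all $B$-concave polynomial maps of degree at most $p$ if and only if $B$ is *exposed to order $p$* (Definition 3.2).

The second condition holds for every $p$ when $B$ is a product of polyhedral, second-order, semidefinite and exponential cones. Over such a cone, testing optimality for polynomial constraints of any degree thus reduces to testing it for quadratic constraints of the same dimensions.

Section 2 collects elementary lemmata. Section 3 determines when cones of constancy are independent of the base point. Section 4 contains the primal and dual characterizations of optimality and, for polynomial data, an exact dual and an error bound. Section 5 compares them with the classical results and works out the semidefinite case.

## 2. Preliminary results

For a cone $F$, put $F^+=\{u:\langle u,y\rangle\ge0\text{ for all }y\in F\}$. We write $y\le y'$ when $y'-y\in B$. The map $g$ is $B$-concave exactly when $\langle u,g\rangle$ is concave for every $u\in B^+$.

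Faces are nonempty. A face is *exposed* if it equals $B\cap u^\perp$ for some $u\in B^+$. Let $\ell\le m$ be the largest number of strict inclusions in a chain of faces of $B$. The feasible set of (P) is denoted by $A$.

**LEMMA 2.1.** *Let $F$ be a face of $B$.*

(a) *$F$ is a closed convex cone, $B\cap(F-F)=F$, and $0\le y\le y'\in F$ implies $y\in F$.*

(b) *There are faces $B=G_0\supset\dots\supset G_j=F$ and vectors $\mu_i\in G_{i-1}^+$ with $G_i=G_{i-1}\cap\mu_i^\perp$.*

(c) *If $\varphi$ maps a closed ball $U$ of positive radius continuously into $B$, then $\int_U\varphi\in F$ if and only if $\varphi(U)\subset F$.*

(d) *If $Q:R^n\to B$ is a homogeneous quadratic map, then $Q^{-1}(F)$ is a subspace.*

PROOF. Part (a) is standard, and (b) follows by repeated use of Theorem 11.6 of Rockafellar (1970). If $\int_U\varphi\in F$, then by (a) the mean of $\varphi$ over each smaller ball lies in $F$. Shrinking the balls gives $\varphi(U)\subset F$. The converse is clear. For (d), apply (a) to the identity $Q(d+d')+Q(d-d')=2Q(d)+2Q(d')$. ∎

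Put

$$r(x,d)=g(x)+\nabla g(x)d-g(x+d),\qquad H_z(d)=-\nabla^2g(z)(d,d).$$

Both vectors lie in $B$, and

$$r(x,d)=\int_0^1(1-t)H_{x+td}(d)\,dt. \tag{1}$$

Lemma 2.1(c) and continuity give the following.

**LEMMA 2.2.** *For a face $F$, we have $r(x,d)\in F$ if and only if $H_{x+td}(d)\in F$ for all $t\in[0,1]$.*

The next two facts about scalar functions are known. We include their short proofs.

**LEMMA 2.3.** *The Hessian of a strictly convex $C^2$ function $h$ on a Euclidean space is positive definite on a dense set.*

PROOF. Take a ball with centre $x_0$ and radius $\rho$. After subtracting the tangent at $x_0$, we have $h(x_0)=0$ and $h\ge c>0$ on the boundary sphere. Then $h-c|x-x_0|^2/(2\rho^2)$ has an interior minimum, at which $\nabla^2h\succeq c\rho^{-2}I$. ∎

**LEMMA 2.4.** *Let $h$ be a polynomial of degree at most $p$ that is convex and bounded below on an affine set $M$. Then $h$ attains its infimum on $M$. If the minimum is $0$ and the set $M'$ of minimizers is affine, then $\operatorname{dist}(x,M')=O(h(x)^{1/p})$ on bounded subsets of $M$.*

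PROOF. Along a direction of recession, $h$ is a polynomial bounded on a half-line, hence constant. Attainment follows from Theorem 27.1(b) of Rockafellar (1970).

For the estimate, note that $h$ is constant on lines parallel to $M'$. Fix $x_0\in M'$ and $T>0$. For a unit direction $w$ of $M$ orthogonal to $M'$, the polynomial $\varphi(t)=h(x_0+tw)$ is nonnegative and nondecreasing for $t\ge0$. Lagrange interpolation at $0,t/p,\dots,t$ gives $\varphi(T)\le K_p(T/t)^p\varphi(t)$ for $0<t\le T$. By compactness, $\varphi(T)$ has a positive lower bound independent of $w$. ∎

## 3. Uniform cones of constancy

**DEFINITION 3.1.** The *cone of constancy* of $g$ at $x$ relative to a face $F$ is

$$C(F,x)=\{d: r(x,\alpha d)\in F\text{ for some }\alpha>0\}.$$

The map $g$ is *uniform* if, for each face $F$, this cone does not depend on $x$.

The condition on the remainder is the one in Massam's generalized cone of constancy. By Lemma 2.2, it persists when $\alpha$ is decreased. Quadratic maps are uniform, since their remainders do not depend on $x$.

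We also use the subspaces

$$N_z(F)=\{d:H_z(d)\in F\},\qquad D(F)=\bigcap_{z\in R^n}N_z(F).$$

**LEMMA 3.1.** *We always have $D(F)\subset C(F,x)$, and $g$ is uniform if and only if equality holds for all $F$ and $x$. In that case $r(x,d)\in F$ if and only if $d\in D(F)$, and $g$ is $F$-concave on every translate of $D(F)$.*

PROOF. All but the last assertion follow from Lemma 2.2. For the last, put $x_t=(1-t)x+tx'$ and use

$$g(x_t)-(1-t)g(x)-tg(x')=(1-t)r(x_t,x-x_t)+t\,r(x_t,x'-x_t).\qquad ∎$$

Let $\bar x\in A$. Call $d$ *feasible* if $\bar x+\alpha d\in A$ for small $\alpha>0$. Call it *linearly feasible* if $y_\alpha=g(\bar x)+\alpha\nabla g(\bar x)d\in B$ for small $\alpha>0$. In the latter case, the points $y_\alpha$ with small $\alpha>0$ lie in the relative interior of a single face $F_d$ (Rockafellar (1970), Theorem 18.2).

The next lemma is the argument of Massam's Theorem 4.1, with all faces admitted.

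**LEMMA 3.2.** *A direction $d$ is feasible if and only if it is linearly feasible and $d\in C(F_d,\bar x)$.*

PROOF. We have $y_\alpha=g(\bar x+\alpha d)+r(\bar x,\alpha d)$. If $d$ is feasible, both terms lie in $B$ for small $\alpha$, hence in $F_d$.

Conversely, fix $\beta>0$ with $y_\beta\in\operatorname{ri}F_d$. Then

$$g(\bar x+\alpha d)=\Big(1-\frac\alpha\beta\Big)g(\bar x)+\frac\alpha\beta\Big(y_\beta-\frac\beta\alpha r(\bar x,\alpha d)\Big).$$

As $r(\bar x,\alpha d)/\alpha$ tends to $0$ within $F_d$, the last bracket lies in $F_d$ for small $\alpha$. ∎

**LEMMA 3.3.** *Let $g$ be uniform and $F$ a face. Then $N_z(F)=D(F)$ for all $z$ in an open dense set. If $g$ is real-analytic, this set can be taken of full measure.*

PROOF. Take $G_i$ and $\mu_i$ from Lemma 2.1(b), and let $W_i$ be the orthogonal complement of $D(G_i)$ in $D(G_{i-1})$. For $0\ne d\in W_i$, Lemma 3.1 gives $r(x,d)\in G_{i-1}\setminus G_i$, so $\langle\mu_i,r(x,d)\rangle>0$. Thus $-\langle\mu_i,g\rangle$ is strictly convex on every translate of $W_i$.

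Let $Z_i$ be the set of $z$ for which the form $\langle\mu_i,H_z\rangle$ is positive definite on $W_i$. It is open, and it is dense by Lemma 2.3. Its complement is the zero set of a determinant, and so has measure zero when $g$ is analytic.

Let $z\in\bigcap Z_i$. We have $N_z(G_0)=D(G_0)=R^n$. Suppose that $N_z(G_{i-1})=D(G_{i-1})$. On this subspace the form $\langle\mu_i,H_z\rangle$ is positive semidefinite, with kernel $N_z(G_i)$. It vanishes on $D(G_i)$ and is definite on $W_i$. Hence $N_z(G_i)=D(G_i)$. ∎

For $B=R_+$ and polynomial $g$, the fact that a generic Hessian detects the directions of linearity is used by Slot, Steurer and Wiedmer (2025). They also use a scalar form of inequality (5) below.

We now determine which maps are uniform. Following Rockafellar (1971), call a concave function *faithful* if, whenever it is affine on a segment, it is affine on the line through that segment. Real-analytic concave functions on $R^n$ are faithful.

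**THEOREM 3.1.** *If every face of $B$ is exposed and $\langle u,g\rangle$ is faithful for every $u\in B^+$, then $g$ is uniform. If some face of $B$ is not exposed, there is a real-analytic $B$-concave map on $R^2$ that is not uniform.*

PROOF. Let $d\in C(F,x_0)$, and translate so that $x_0=0$. The map $P(x)=r(0,x)$ is $B$-convex and takes its values in $B$. Therefore

$$0\le P(x+td)\le\tfrac12P(2x)+\tfrac12P(2td)\qquad(x\in R^n,\ t\in R). \tag{2}$$

Let $u$ expose $F$. By faithfulness, $\langle u,P(td)\rangle=0$ for all $t$. By (2), the convex function $t\mapsto\langle u,P(x+td)\rangle$ is bounded, hence constant. So $H_x(d)\in F$ for every $x$, and $g$ is uniform by Lemma 3.1.

Now let $F$ be a face that is not exposed, and take $b\in\operatorname{ri}F$. A relative interior point of $B^+\cap b^\perp$ exposes a face strictly larger than $F$. Choose $e$ in that face and outside $F$. Then $e$ is orthogonal to all of $B^+\cap b^\perp$. Choose $c\in\operatorname{int}B$ with $e\le c$. Our map has the form

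$$g(t,s)=b-\psi(t)\,b-\tfrac12t^2\chi(s)\,e-\phi(s)\,c, \tag{3}$$

with $\chi(s)=s^2$, $\phi(s)=2s^2+s^4/3$, and $\psi$ to be chosen.

Let $u$ range over the compact set $\{u\in B^+:\langle u,c\rangle=1\}$, and put $\beta=\langle u,b\rangle$ and $\eta=\langle u,e\rangle\in[0,1]$. Since $\beta=0$ implies $\eta=0$, the number $\beta$ has a positive lower bound on each set $\{\eta\ge T^{-2}\}$. Every locally bounded function on $R$ is dominated by a positive entire function $a+\sum_{j\ge1}(t/j)^{2n_j}$, with $n_j$ increasing fast enough. We can thus choose an analytic $\psi$ with $\psi(0)=\psi'(0)=0$, $\psi''>0$, and

$$\beta\psi''(t)\ge t^2\quad\text{whenever }\eta t^2\ge1 .$$

It follows that $\eta+\beta\psi''(t)\ge\eta^2t^2$ for all $u$ and $t$. For $h=-\langle u,g\rangle$,

$$h_{tt}h_{ss}=(\beta\psi''+\eta s^2)(\eta t^2+4+4s^2)\ge4s^2(\beta\psi''+\eta)\ge4\eta^2t^2s^2=h_{ts}^2 .$$

Both factors on the left are nonnegative, so $g$ is $B$-concave.

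For $d=(1,0)$, the remainder $r(x,\alpha d)$ equals $\psi(\alpha)b\in F$ at $x=(0,0)$. At $x=(0,1)$ it equals $\psi(\alpha)b+\frac12\alpha^2e\notin F$. Hence $g$ is not uniform. ∎

The function $\psi$ may have to grow quickly. For polynomial maps there is an exact threshold.

**DEFINITION 3.2.** Let $p\ge4$ be even. The cone $B$ is *exposed to order $p$* if, whenever $b,e\in B$ and $K>0$ satisfy

$$\langle u,e\rangle\le K\langle u,b\rangle^{2/p}\quad\text{for all unit vectors }u\in B^+, \tag{4}$$

the vector $e$ belongs to the smallest face containing $b$.

A cone whose faces are all exposed has this property for every $p$. The property passes to products, since $u$ may be taken in one factor.

**THEOREM 3.2.** *Let $p\ge4$ be even. All $B$-concave polynomial maps of degree at most $p$, in any number of variables, are uniform if and only if $B$ is exposed to order $p$.*

PROOF. Suppose that $B$ is exposed to order $p$. Let $g$ have degree at most $p$ and, after a translation, let $d\in C(F,0)$. Fix $x$ and put $e=H_x(d)$. We must show that $e\in F$.

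By equivalence of norms, there is $\kappa>0$ such that $\int_0^1(1-\sigma)|\varphi(\sigma)|\,d\sigma\ge\kappa|\varphi(0)|$ for all polynomials $\varphi$ of degree at most $p-2$. Pairing (1) with each $u\in B^+$ gives

$$\kappa t^2e\le r(x,td). \tag{5}$$

Define $P$ as in the preceding proof. By (2),

$$r(x,td)+r(x,-td)=P(x+td)+P(x-td)-2P(x)\le P(2x)+\tfrac12\big(P(2td)+P(-2td)\big).$$

The polynomial $P(td)$ lies in $F$ for small $t>0$, so its coefficients lie in $F-F$. The last term is therefore at most $(1+t^p)b$ for some $b\in F$ and all $t>0$. With $c=P(2x)+b$, we obtain

$$\kappa t^2e\le c+t^pb\qquad(t>0).$$

Pair this with a unit vector $u\in B^+$. Take $t=\langle u,b\rangle^{-1/p}$, or let $t\to\infty$ if $\langle u,b\rangle=0$. This gives (4) with $K=(|c|+1)/\kappa$. Hence $e\in F$.

Conversely, suppose that (4) holds and that $e$ lies outside the smallest face $F$ containing $b$. For a sufficiently large multiple $c$ of an interior point of $B$,

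$$\langle u,e\rangle\le\langle u,b\rangle^{2/p}\langle u,c\rangle^{1-2/p}\qquad(u\in B^+).$$

Define $g$ by (3), now with $\psi(t)=t^p$, $\chi(s)=s^{p-2}$ and $\phi(s)=s^p$.

If $\langle u,e\rangle=0$, then $-\langle u,g\rangle$ is plainly convex. Otherwise, rescaling $t$ and $s$ and dropping a constant turns it into

$$h=t^p+\eta t^2s^{p-2}+s^p,\qquad 0<\eta\le\tfrac12 .$$

Here $h_{tt}\ge2\eta(t^{p-2}+s^{p-2})\ge2\eta t^2s^{p-4}$ and $h_{ss}\ge p(p-1)s^{p-2}$. Consequently

$$h_{tt}h_{ss}\ge4\eta^2(p-2)^2t^2s^{2p-6}=h_{ts}^2 .$$

Thus $g$ is $B$-concave. The last paragraph of the preceding proof shows that it is not uniform. ∎

**EXAMPLE 3.1.** The exponential cone is the closure of $\{y:y_2>0,\ y_3\ge y_2\exp(y_1/y_2)\}$. Its only nonexposed face is the ray through $b=(0,0,1)$ (see Lindstrom, Lourenço and Pong (2023)).

Let $e\in B$ lie off this ray. If $e_2>0$, then $u=(0,1,0)$ violates (4). Otherwise $e_1<0$, and we use the vectors $(-1,\tau-1,\exp(-\tau))\in B^+$. After normalization, their products with $e$ are at least of order $1/\tau$ as $\tau\to\infty$, while their products with $b$ decay exponentially. So this cone is exposed to every order.

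**EXAMPLE 3.2.** For $0<\sigma<1$, let

$$B=\{y:0\le y_2\le y_3,\ y_1\le y_2^{1-\sigma}y_3^\sigma\}.$$

Again the only nonexposed face is the ray through $b=(0,0,1)$, and it is enough to test $e=(-1,0,0)$.

Pairing a unit vector $u\in B^+$ with the points $(\tau^{1-\sigma},\tau,1)$, $0<\tau\le1$, gives $\langle u,e\rangle\le2\langle u,b\rangle^\sigma$. The vectors $(-\tau^\sigma,1-\sigma,\sigma\tau)\in B^+$ show that no larger exponent is possible. Hence $B$ is exposed to order $p$ exactly when $\sigma<2/p$. Uniformity can therefore fail for the first time in any prescribed even degree $p\ge4$.

## 4. Characterization of optimality

The dual conditions use vectors $\lambda_1,\dots,\lambda_k$ and $\lambda$, where $0\le k\le\ell$. Put $F_0=B$ and $F_i=F_{i-1}\cap\lambda_i^\perp$. The conditions at a point $x$ are

$$\lambda_i\in F_{i-1}^+,\qquad\langle\lambda_i,g(x)\rangle=0,\qquad\nabla g(x)^t\lambda_i\perp N_z(F_{i-1})\qquad(1\le i\le k), \tag{6}$$

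$$\lambda\in F_k^+,\qquad\nabla f(x)+\nabla g(x)^t\lambda\perp N_z(F_k). \tag{7}$$

They involve $g$ only through $g(x)$, $\nabla g(x)$ and $\nabla^2g(z)$. We begin with three lemmata.

**LEMMA 4.1.** *Let $g$ be uniform. Suppose that (6) and (7) hold, with $x$ and $z$ arbitrary. Then $f(x')\le f(x)+\langle\lambda,g(x)\rangle$ for every $x'\in A$.*

PROOF. Put $d=x'-x$. We claim that $g(x')$ and $r(x,d)$ lie in every $F_i$. This holds for $i=0$. If it holds for $i-1$, then $d\in D(F_{i-1})\subset N_z(F_{i-1})$ by Lemma 3.1, and (6) gives

$$\langle\lambda_i,g(x')\rangle+\langle\lambda_i,r(x,d)\rangle=\langle\lambda_i,g(x)+\nabla g(x)d\rangle=0 .$$

Both terms on the left are nonnegative, so both vanish. This proves the claim.

In particular $d\in N_z(F_k)$. By concavity and (7),

$$f(x')-f(x)\le-\langle\lambda,\nabla g(x)d\rangle=\langle\lambda,g(x)\rangle-\langle\lambda,g(x')+r(x,d)\rangle\le\langle\lambda,g(x)\rangle.\qquad ∎$$

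The next construction is the facial reduction of Borwein and Wolkowicz (1981b). Uniformity identifies the sets that it produces.

**LEMMA 4.2.** *Let $g$ be uniform, and suppose that $A\ne\emptyset$ or that $g$ is polynomial. There are $k\le\ell$, vectors $\lambda_i\in F_{i-1}^+$ and translates $M_i$ of $D(F_i)$, starting from $M_0=R^n$, such that $\langle\lambda_i,g\rangle$ is nonpositive on $M_{i-1}$ and has zero set $M_i$ there. Moreover $A\subset M_k$, $g(A)\subset F_k$, and one of the following holds:*

(i) *$A\neq\emptyset$ and $0\in\operatorname{ri}(g(M_k)-F_k)$;*

(ii) *$A=\emptyset$ and, for some $\lambda\in F_k^+$, the function $\langle\lambda,g\rangle$ attains a negative maximum on $M_k$.*

PROOF. Suppose that $M_i$ and $F_i$ have been found, with $A\subset M_i$ and $g(A)\subset F_i$. The set $S=g(M_i)-F_i$ is convex by Lemma 3.1. If $0\in\operatorname{ri}S$, then $A\ne\emptyset$ and we stop.

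Otherwise some $\lambda$ is nonpositive on $S$ and not identically zero there. Then $\lambda\in F_i^+$, and $\langle\lambda,g\rangle$ is concave and nonpositive on $M_i$. This function vanishes on $A$. It attains its maximum at some $x\in M_i$, either because $A\ne\emptyset$ or by Lemma 2.4. If the maximum is negative, we stop in case (ii).

If the maximum is zero, put $\lambda_{i+1}=\lambda$. For $d\in D(F_i)$,

$$\langle\lambda,g(x+d)\rangle=-\langle\lambda,r(x,d)\rangle .$$

By Lemma 3.1, the zero set is $M_{i+1}=x+D(F_{i+1})$. Clearly $A\subset M_{i+1}$ and $g(A)\subset F_{i+1}$.

If $F_{i+1}$ were equal to $F_i$, then $M_{i+1}=M_i$ and $\lambda$ would vanish on $S$. So the faces decrease strictly, and the process stops within $\ell$ steps. ∎

Fix one such construction. It does not depend on $f$. By Lemma 3.3, there is an open dense set $Z$, of full measure if $g$ is analytic, on which

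$$N_z(F_i)=D(F_i)\qquad(0\le i\le k).$$

Each point of $M_k$ maximizes $\langle\lambda_i,g\rangle$ on $M_{i-1}$, with value zero. Hence *(6) holds for all $x\in M_k$ and $z\in Z$*.

**LEMMA 4.3.** *In case (i), suppose that (P) has finite value $v$. Then there is $\lambda\in F_k^+$ with $f+\langle\lambda,g\rangle\le v$ on $M_k$.*

PROOF. The function

$$V(y)=\sup\{f(x):x\in M_k,\ g(x)-y\in F_k\}$$

is concave, has domain $g(M_k)-F_k$, and satisfies $V(0)=v$. It has a supergradient $-\lambda$ at $0$ (Rockafellar (1970), Theorems 7.2 and 23.4). Thus $f(x)+\langle\lambda,g(x)-b\rangle\le v$ for all $x\in M_k$ and $b\in F_k$. Both assertions follow. ∎

Our first primal result involves no random choice. For a homogeneous quadratic map $Q:R^n\to B$, define the *$Q$-model* of the constraint at $\bar x$ to be

$$g(\bar x)+\nabla g(\bar x)(x-\bar x)-\tfrac12Q(x-\bar x)\in B .$$

**THEOREM 4.1.** *The map $g$ is uniform if and only if there is a single $Q$ with the following property: for every affine map $a$, the constraint $(g+a)(x)\in B$ has, at each feasible point, the same feasible directions as its $Q$-model there. In that case one may take $Q=\int_UH_z\,dz$ for any closed ball $U$ of positive radius.*

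PROOF. Adding $a$ changes neither $r$ nor $H_z$, and the cones of constancy of a $Q$-model are the subspaces $Q^{-1}(F)$.

Let $g$ be uniform and $Q=\int_UH_z\,dz$. If $z_0$ is the centre of $U$, then Lemmata 2.1(c) and 2.2 give

$$D(F)\subset Q^{-1}(F)\subset C(F,z_0)=D(F).$$

The feasible directions therefore agree by Lemma 3.2.

Conversely, given $F$ and $x$, choose $a$ so that $g+a$ has value in $\operatorname{ri}F$ and derivative zero at $x$. Lemma 3.2 then gives $C(F,x)=Q^{-1}(F)$, which does not depend on $x$. ∎

To decide optimality, the integral can be replaced by one value of the integrand.

**THEOREM 4.2.** *Let $g$ be uniform, $\bar x\in A$ and $z\in Z$. The following are equivalent.*

(a) *$\bar x$ is optimal for (P).*

(b) *The system $(S_z)$ is inconsistent.*

(c) *Conditions (6) and (7) have a solution at $x=\bar x$ with $\langle\lambda,g(\bar x)\rangle=0$.*

*The implications* (c) ⇒ (b) ⇒ (a) *hold for every $z\in R^n$.*

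PROOF. Assume (a), and take $\lambda$ from Lemma 4.3. Since $f(\bar x)=v$ and $g(\bar x)\in F_k$, we have $\langle\lambda,g(\bar x)\rangle=0$. So $\bar x$ maximizes $f+\langle\lambda,g\rangle$ on $M_k$. This gives (7), and (c) follows.

Assume (c). The map defining the $H_z$-model is $B$-concave and uniform. It has the same value and derivative at $\bar x$ as $g$, and the same Hessian at $z$. Lemma 4.1, applied to this map and to the linearization of $f$ at $\bar x$, gives (b).

Finally, suppose that (a) fails. Then there is a feasible direction $d$ with $\nabla f(\bar x)d>0$. As $D(F_d)\subset N_z(F_d)$, Lemma 3.2 shows that $d$ is also feasible for the $H_z$-model. A small positive multiple of $d$ solves $(S_z)$. ∎

We can now prove the main result. The number of variables in its statement is arbitrary.

**THEOREM 4.3.** (a) *One Hessian suffices for all real-analytic $B$-concave maps if and only if every face of $B$ is exposed.*

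(b) *Let $p\ge4$ be even. One Hessian suffices for all $B$-concave polynomial maps of degree at most $p$ if and only if $B$ is exposed to order $p$.*

PROOF. Sufficiency follows from Theorems 3.1, 3.2 and 4.2.

For necessity, take the map (3) constructed in the proof of Theorem 3.1 or Theorem 3.2, respectively. Let $f(t,s)=t$ and $\bar x=0$. Since $g(t,0)=(1-\psi(t))b\in B$ for small $t$, the point $\bar x$ is not optimal. We show that $(S_z)$ is nevertheless inconsistent for every $z=(t,s)$ with $s\ne0$.

Let $d$ be a solution. As $g(0)=b$ and $\nabla g(0)=0$, we have $d_1>0$ and $0\le H_z(d)\le2b$. Thus $H_z(d)\in F$.

Choose a nonzero $u\in B^+\cap b^\perp$, which exists because $F\ne B$. Then $\langle u,e\rangle=0$, so

$$0=\langle u,H_z(d)\rangle=\phi''(s)\,d_2^2\,\langle u,c\rangle .$$

Hence $d_2=0$, and $H_z(d)=d_1^2(\psi''(t)b+\chi(s)e)$. Since $\chi(s)>0$, this puts $e$ in $F$, a contradiction. ∎

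**EXAMPLE 4.1.** Let $B=\{y:2y_1y_3\ge y_2^2,\ y_1\ge0,\ y_3\ge0\}$, and take

$$f(x)=x_3,\qquad g(x)=(-x_1^4,\ x_2,\ x_1+x_2-x_3^4),\qquad\bar x=0.$$

The Taylor models of orders one, two and three at $\bar x$ all admit the ascent direction $(0,0,1)$. However, $H_z(d)=12(z_1^2d_1^2,0,z_3^2d_3^2)$. For $z_1z_3\ne0$, take $\lambda_1=(1,0,0)$, $\lambda_2=(0,-1,1)$ and $\lambda=0$. Then

$$N_z(F_1)=\{d:d_1=0\},\qquad N_z(F_2)=\{d:d_1=d_3=0\},$$

and (6) and (7) hold. So $\bar x$ is optimal.

For polynomial data, the same conditions also cover unattained values and infeasible problems. They turn the dual of Wolfe (1961) into an exact one.

**THEOREM 4.4.** *Let $f$ and $g$ be polynomial, let $g$ be uniform, and let $z\in Z$.*

(a) *If (P) is feasible with finite value $v$, then*

$$v=\min\{f(x)+\langle\lambda,g(x)\rangle:\ x,\lambda_1,\dots,\lambda_k,\lambda\text{ satisfy (6) and (7)}\},$$

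*and the minimum is attained.*

(b) *(P) is infeasible if and only if (6) and (7), with $f$ replaced by $0$, have a solution with $\langle\lambda,g(x)\rangle<0$.*

PROOF. (a) By Lemma 4.1, no value in the set is below $v$. Take $\lambda$ from Lemma 4.3. The polynomial $f+\langle\lambda,g\rangle$ is concave and at most $v$ on $M_k$. By Lemma 2.4 it has a maximizer $x\in M_k$, at which (6) and (7) hold.

(b) If such a solution exists, a feasible point would contradict Lemma 4.1. If $A=\emptyset$, take $\lambda$ and a maximizer $x$ from Lemma 4.2(ii). ∎

The construction also measures the distance to the feasible set. The induction over faces below follows Sturm (2000) and Lindstrom, Lourenço and Pong (2023), who treat affine constraints.

**THEOREM 4.5.** *Let $g$ be a uniform polynomial map of degree at most $p$, and let $A\ne\emptyset$. Suppose there is $\gamma\in(0,1]$ such that, for each face $F$ and each $\mu\in F^+$,*

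$$\operatorname{dist}(y,F\cap\mu^\perp)=O(\langle\mu,y\rangle^\gamma)\quad\text{on bounded subsets of }F. \tag{8}$$

*Put $\theta=\min(\gamma,1/p)$. Then, on bounded subsets of $R^n$,*

$$\operatorname{dist}(x,A)=O\big(\operatorname{dist}(g(x),B)^{\theta^\ell}\big).$$

PROOF. Put $\varepsilon_i=\operatorname{dist}(x,M_i)+\operatorname{dist}(g(x),F_i)$. Let $x_i$ be the projection of $x$ on $M_i$, and $y_i$ the projection of $g(x_i)$ on $F_i$. All these quantities stay bounded, and $|g(x_i)-y_i|=O(\varepsilon_i)$.

For $i<k$ we have

$$\langle\lambda_{i+1},g(x_i)\rangle\le0\le\langle\lambda_{i+1},y_i\rangle,$$

so both numbers are $O(\varepsilon_i)$. Lemma 2.4 and (8) give $\varepsilon_{i+1}=O(\varepsilon_i^\theta)$. Since $\varepsilon_0=\operatorname{dist}(g(x),B)$ and $k\le\ell$, it remains to show that $\operatorname{dist}(x_k,A)=O(\varepsilon_k)$.

The vector $w=g(x_k)-y_k$ lies in $S=g(M_k)-F_k$. If $w=0$, then $x_k\in A$, so assume $w\ne0$. Since $0\in\operatorname{ri}S$, a fixed simplex in $S$ contains the ball of some radius $\rho>0$ about $0$ in the span of $S$. By $F_k$-concavity, there is a point $x'$ in a fixed bounded subset of $M_k$ with $g(x')+\rho w/|w|\in F_k$.

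For $t=|w|/(\rho+|w|)$, concavity now gives $g((1-t)x_k+tx')\in F_k$. This feasible point is within $O(|w|)=O(\varepsilon_k)$ of $x_k$. ∎

## 5. Relation to the classical results

Under Slater's condition, Lemma 4.2 stops at $k=0$. As $N_z(B)=R^n$, Theorem 4.2(c) is then the Karush–Kuhn–Tucker condition.

If $g$ is affine, every $N_z(F)$ is $R^n$, and (6) and (7) are the facial reduction certificates of conic linear programming (Pataki (2013), Liu and Pataki (2018)).

If $B=R^m_+$ and $F=\{y\in B:y_j=0\text{ for }j\in I\}$, then $N_z(F)=\bigcap_{j\in I}\ker\nabla^2g_j(z)$. For faithful $g_j$, Theorem 4.2(c) then combines the reduction of Abrams and Kerzner (1978) and the multiplier rule of Ben-Tal et al. (1976) in one system.

Now let $B$ be the cone of positive semidefinite matrices of order $\nu$. All its faces are exposed, and $\ell=\nu$. For a symmetric matrix $U$, put $\mathcal H(U)=-\nabla^2\langle U,g\rangle(z)$.

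**THEOREM 5.1.** *Let $B$ be this cone, and let $g$ be real-analytic and $B$-concave on $R^n$.*

(a) *For almost every $z$, a feasible point $\bar x$ is optimal if and only if the following semidefinite system in $U_i,V_i,w_i,\beta$ is consistent. Here $U_0=0$, $\lambda_i=U_i+V_i+V_i^t$, and $1\le i\le\nu+1$:*

$$U_i\succeq0,\qquad\begin{pmatrix}U_{i-1}&V_i\\V_i^t&\beta I\end{pmatrix}\succeq0,\qquad\begin{pmatrix}\mathcal H(U_{i-1})&w_i\\w_i^t&\beta\end{pmatrix}\succeq0,\qquad\langle\lambda_i,g(\bar x)\rangle=0,$$

$$\nabla g(\bar x)^t\lambda_i=w_i\quad(i\le\nu),\qquad\nabla f(\bar x)+\nabla g(\bar x)^t\lambda_{\nu+1}=w_{\nu+1}.$$

(b) *Let $g$ be a polynomial map of any degree, given by a division-free arithmetic circuit, with its concavity taken as given. Both feasibility and infeasibility of $g(x)\succeq0$ have real certificates that can be checked with polynomially many arithmetic operations and comparisons.*

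(c) *If $g$ is a polynomial map of degree at most $p$, where $p\ge2$, and $A\ne\emptyset$, then on bounded sets*

$$\operatorname{dist}(x,A)=O\big(\operatorname{dist}(g(x),B)^{1/p^\nu}\big).$$

*For even $p$, no larger exponent is valid for all such maps.*

PROOF. By Theorem 3.1, $g$ is uniform.

(a) We use two standard facts (see Pataki (2013), Section 2). First, $F^+=B+F^\perp$ for every face $F$. Second, for $U\succeq0$, the space $(B\cap U^\perp)^\perp$ consists of the matrices $V+V^t$ such that $\begin{pmatrix}U&V\\V^t&\beta I\end{pmatrix}\succeq0$ for some $\beta$.

Note also that $N_z(B\cap U^\perp)=\ker\mathcal H(U)$. The second block inequality holds for large $\beta$ exactly when $w_i\perp\ker\mathcal H(U_{i-1})$.

Given a solution of Theorem 4.2(c), pad it with zeros so that $k=\nu$, and put $\lambda_{\nu+1}=\lambda$. Suppose that $F_{i-1}=B\cap U_{i-1}^\perp$. Write $\lambda_i\in U+F_{i-1}^\perp$ with $U\succeq0$, and put $U_i=U+U_{i-1}$. Then $\lambda_i-U_i\in F_{i-1}^\perp$ and $F_i=B\cap U_i^\perp$. By induction, the displayed system is consistent.

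Conversely, take a solution of that system, and suppose that $F_{i-1}\subset B\cap U_{i-1}^\perp$. Then $\lambda_i$ agrees with $U_i$ on $F_{i-1}$, so $\lambda_i\in F_{i-1}^+$ and $F_i\subset B\cap U_i^\perp$. Also $w_i\perp N_z(F_{i-1})$. By induction, Theorem 4.2(c) holds.

(b) A feasible point certifies feasibility. For infeasibility, use $z$ together with the solution in Theorem 4.4(b). By Lemma 4.1 such a certificate is valid for any $z$, so membership in $Z$ need not be checked. Differentiating the circuit gives $g(x)$, $\nabla g(x)$ and $\nabla^2g(z)$ in polynomially many operations. The faces $F_i$, the spaces $N_z(F_i)$ and the conditions (6) and (7) are then handled by Gaussian elimination and tests of semidefiniteness.

(c) Each face is isomorphic to a semidefinite cone. In a block form adapted to $\mu$, we have $\operatorname{tr}y_{22}=O(\langle\mu,y\rangle)$ and $|y_{12}|^2\le\operatorname{tr}y_{11}\operatorname{tr}y_{22}$. So (8) holds with $\gamma=1/2$, and Theorem 4.5 applies.

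For sharpness, take the familiar example

$$g(x)=\operatorname{diag}(-x_1^p,\ x_1-x_2^p,\ \dots,\ x_{\nu-1}-x_\nu^p).$$

Here $A=\{0\}$. At the point with $x_j=t^{p^{\nu-j}}$, $t>0$, the distance to $A$ is at least $t$, while $\operatorname{dist}(g(x),B)=t^{p^\nu}$. ∎

For affine $g$, parts (a) and (b) go back to Ramana (1997). The exponent in (c) does not depend on the number of variables, unlike the exponents that Li, Mordukhovich, Nghia and Pham (2018) obtain for polynomial matrix inequalities without concavity.

**REMARKS.** 1. It matters that $g$ is defined on the whole space. The function $-x_1^2/x_2$ is analytic and concave for $x_2>0$, but its cone $C(\{0\},x)$ is the line spanned by $x$.

2. Lemma 3.3 does not extend to the locally convex spaces allowed by Massam. For an uncountable set $\Gamma$, the function $-\sum_{j\in\Gamma} x_j^4$ is strictly concave on $\ell^2(\Gamma)$, yet its Hessian has a kernel at every point.

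3. The quadratic model need not satisfy Slater's condition, and the dual in Theorem 4.4, like Wolfe's, need not be jointly convex in its variables. The results concern exact data and make no claim of numerical stability.
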